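# Reachability for Noisy Muon from Counting Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $L(W)=\tfrac12\|W\|_{\mathrm F}^2$, Muon with exact polar factors and a fixed step size moves each singular value along a lattice, and so typically stays away from the minimizer. Gonon, Muşat and Boumal proved that, in the scalar model of these dynamics, any amount of Gaussian noise makes the iterates reach every neighborhood of the minimizer almost surely. We prove their theorem in two short steps: (i) wherever the iterate is, its chance of jumping over the target is at most a fixed multiple of its chance of landing in it; and (ii) a trajectory that never lands must jump over infinitely often. The proof uses the formula for the Gaussian density and the law of large numbers. It needs no Lyapunov function, no return to a compact set and no strong Markov property.

## 1 Introduction

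Muon [Jordan, 2024] steps along an approximate polar factor of its momentum matrix. On the isotropic quadratic, with exact polar factors and no momentum, each signed singular value follows $w_{n+1}=w_n-\alpha\operatorname{sign}(w_n)$. It never leaves the grid $w_0+\alpha\mathbb Z$. Gonon, Muşat and Boumal [2026] model the error in the polar factor by

$$
w_{n+1}=w_n-\alpha\bigl(\operatorname{sign}(w_n)+\sigma\xi_{n+1}\bigr),\qquad \xi_1,\xi_2,\dots\ \text{i.i.d. }\mathcal N(0,1). \tag{1}
$$

Their main theorem (Proposition E.1) says that, for every $\sigma>0$, the iterates almost surely enter any target interval $[-\varepsilon,\varepsilon]$. Their other formal result (Proposition E.2) says that this takes long when the grid misses the target and $\sigma$ is very small or very large.

The chance of hitting the target in one step tends to zero as $|w_n|\to\infty$. Their proof therefore spends most of its effort bringing the iterates back, again and again, to a bounded region. This raises two questions.

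**Q1: Can reachability be proved without controlling the size of the iterates?**

**Q2: Does such a proof still say how long hitting takes?**

**Contributions.** Both answers are positive.

**A1: Counting jumps over the target is enough (Section 3).** Far from the origin, landing in the target is unlikely, but so is jumping over it. The ratio of the two probabilities is controlled uniformly in the position. This proves Proposition E.1 for all values of its parameters.

**A2: The same comparison bounds the mean hitting time (Section 4).** The bound is explicit. We also reprove Proposition E.2, with a shorter argument for small noise.

**Take-home message.** The drift keeps sending the iterates across the origin, and Gaussian steps cannot keep crossing it without landing near it.

## 2 Related Work

The chain (1) is a switching, or oscillating, random walk [Kemperman, 1974; Vysotsky, 2024]. We know of two earlier routes to reachability. We review them, and then the classical estimate behind our proof.

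**Drift and minorization.** Gonon et al. [2026] first use a stopped supermartingale to show that the chain enters some interval $[-R,R]$. They then bound from below the chance of hitting the target from that interval in a fixed number of steps. Finally, they repeat the attempt using the strong Markov property. This is the Foster–Lyapunov method [Meyn and Tweedie, 1993], which also gives ergodicity of threshold autoregressions such as (1) [Chan et al., 1985]. The argument can be trimmed, for example by using $w^2$ as Lyapunov function and attempts of length one. It still needs a drift estimate outside a compact set, a hitting estimate inside it, and an argument joining the two. **Q1** asks whether this division is needed.

**Reflected walks and crossings.** Until it hits the target, $|w_n|$ has the law of the reflected walk $X_{n+1}=|X_n-Y_{n+1}|$ with $Y_n\sim\mathcal N(\alpha,\alpha^2\sigma^2)$. Reachability therefore also follows from Peigné and Woess [2006, Theorem 5.5(a)]. Their theorem allows far more general increments. Its proof uses ladder epochs, an invariant measure for the process of reflections, local contractivity and a zero–one law. Studying recurrence through crossings is an established idea, found there and in Böttcher [2010]. That the drift forces infinitely many crossings is well known [Peigné and Woess, 2006, Lemma 5.2].

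**Overshoot bounds.** Our density comparison is the monotone likelihood ratio property of Gaussian shifts [Karlin and Rubin, 1956]. Bounding an overshoot uniformly in the distance to the boundary is classical in sequential analysis [Wald, 1947] and, for increasing failure rates, in reliability theory [Barlow and Proschan, 1975]. Such bounds lead to bounds on mean stopping times [Lorden, 1970], and we follow that pattern for **Q2**. Our contribution is the observation that this comparison, summed over time, replaces the recurrence machinery for (1). No result cited in this section is assumed below.

## 3 Noisy Iterates Cannot Keep Jumping Over the Target

> **Q1:** *Can we show that (1) hits the target without first showing that it returns to a bounded set?*

### 3.1 Statement and idea

Fix $\alpha>0$, $\varepsilon>0$ and $w_0\in\mathbb R$, and set $\operatorname{sign}(0)=0$. For the iterates (1) with $\sigma\ge0$, write

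$$
T:=\inf\{n\ge0:\ |w_n|\le\varepsilon\},\qquad S_n:=\xi_1+\dots+\xi_n .
$$

**Proposition 3.1** (Reachability; Gonon et al., 2026, Proposition E.1). *If $\sigma>0$, then $\mathbb P(T<\infty)=1$. If $\sigma=0$ and $w_0+\alpha\mathbb Z$ is disjoint from $[-\varepsilon,\varepsilon]$, then $T=\infty$.*

*Proof idea.* The first landing happens at most once. Since jumping over is at most a constant times as likely as landing, the expected number of jumps before the first landing is finite. After its last jump, a trajectory that never lands would stay on one side of the origin, against the drift.

### 3.2 Proof of Proposition 3.1

If $\sigma=0$, every $w_n$ belongs to $w_0+\alpha\mathbb Z$, which gives the second claim.

Let $\sigma>0$. Let $g$ be the density of $\mathcal N(-\alpha,\alpha^2\sigma^2)$, and put

$$
q:=\int_{-\varepsilon}^{\varepsilon}g(y)\,dy>0,\qquad Z_n:=\operatorname{sign}(w_n)\,w_{n+1},\qquad J_n:=\{T>n,\ Z_n<-\varepsilon\}.
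$$

Thus $J_n$ is the event that the target has not been hit by time $n$ and the next step jumps over it.

**Step 1: a jump is at most $1/q$ times as likely as a landing.** Condition on $\xi_1,\dots,\xi_n$ and suppose $T>n$, so that $x:=|w_n|>\varepsilon$. Since $\xi_{n+1}$ is symmetric and independent of the past, $Z_n=x-\alpha-\alpha\sigma\operatorname{sign}(w_n)\xi_{n+1}$ has density $y\mapsto g(y-x)$. The ratio

$$
\frac{g(y-x)}{g(y)}=\exp\left(\frac{x(2y+2\alpha-x)}{2\alpha^2\sigma^2}\right)
$$

increases with $y$. If $c$ is its value at $y=-\varepsilon$, then $g(y-x)\le c\,g(y)$ to the left of $-\varepsilon$, and $g(y-x)\ge c\,g(y)$ to the right. Hence

$$
\int_{-\infty}^{-\varepsilon}g(y-x)\,dy\ \le\ c\ \le\ \frac1q\int_{-\varepsilon}^{\varepsilon}g(y-x)\,dy. \tag{2}
$$

The two integrals are the conditional probabilities of $J_n$ and of $\{T=n+1\}$. Both events are contained in $\{T>n\}$, so averaging gives $\mathbb P(J_n)\le\mathbb P(T=n+1)/q$. Therefore

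$$
\sum_{n\ge0}\mathbb P(J_n)\le\frac1q ,
$$

and almost surely only finitely many $J_n$ occur.

**Step 2: never landing takes infinitely many jumps.** Suppose $T=\infty$ and only finitely many $J_n$ occur. Then $w_n$ has a constant sign $s\in\{\pm1\}$ from some time $m$ on, so

$$
0<s\,w_n=s\,w_m-\alpha(n-m)-s\alpha\sigma(S_n-S_m)\qquad\text{for all }n\ge m.
$$

If $S_n/n\to0$, dividing by $n$ and letting $n\to\infty$ gives $0\le-\alpha$, which is false. By the strong law of large numbers, these trajectories have probability zero. With Step 1, this gives $\mathbb P(T=\infty)=0$. ∎

### 3.3 What the proof uses (and what it doesn't)

The constant $c$ depends on the position, but it drops out between the two ends of (2). This is why no radius has to be chosen and no moment of $w_n$ has to be estimated. All conditioning is at deterministic times, and Step 2 concerns one trajectory at a time, so the chain is never restarted.

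The proof applies to any symmetric noise with an everywhere positive log-concave density, such as Laplace or logistic noise. Take $g$ to be the density of $-\alpha(1+\sigma\xi_1)$. Concavity of $\log g$ makes $g(y-x)/g(y)$ nondecreasing in $y$, and such noise is integrable with mean zero.

The proof does use the order of the real line. Unlike the drift method, it does not extend as written to higher dimensions.

## 4 The Same Comparison Also Bounds the Waiting Time

> **Q2:** *What can be said about the size of $T$?*

The proof of the main theorem is complete, and this section records two supplements. Precise statements and proofs are in Appendix A.

**An explicit mean.** Step 1 also bounds how far the iterates overshoot the origin. As a result, $\mathbb E[T]$ is at most the travel time $|w_0|/\alpha$ plus an explicit term that does not depend on $w_0$ (Proposition A.1).

**Very small and very large noise are slow.** Modulo $\alpha$, the sign term in (1) disappears. The distance from $w_n$ to the initial grid is therefore at most $\alpha\sigma|S_n|$, whatever signs the iterates have taken. This replaces the induction by which Gonon et al. match the signs of the noisy and noiseless trajectories. For large noise we keep their density bound (Proposition A.2).

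## 5 Conclusion

Reachability for noisy sign dynamics follows from one comparison of Gaussian densities and the law of large numbers. Like the original theorem, this concerns independent noise in one dimension. The errors of Newton–Schulz iterations are deterministic and couple the singular values, and they are not covered here.

## References

R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston, 1975.

B. Böttcher. An overshoot approach to recurrence and transience of Markov processes. arXiv:1007.2055, 2010.

K. S. Chan, J. D. Petruccelli, H. Tong and S. W. Woolford. A multiple-threshold AR(1) model. *Journal of Applied Probability*, 22:267–279, 1985.

A. Gonon, A.-A. Muşat and N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.

K. Jordan. Muon: An optimizer for the hidden layers in neural networks. kellerjordan.github.io/posts/muon, 2024.

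S. Karlin and H. Rubin. The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics*, 27:272–299, 1956.

J. H. B. Kemperman. The oscillating random walk. *Stochastic Processes and their Applications*, 2:1–29, 1974.

G. Lorden. On excess over the boundary. *Annals of Mathematical Statistics*, 41:520–527, 1970.

S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability.* Springer, 1993.

M. Peigné and W. Woess. On recurrence of reflected random walk on the half-line. With an appendix on results of Martin Benda. arXiv:math/0612306, 2006.

V. Vysotsky. Stationary switching random walks. arXiv:2403.04620, 2024.

A. Wald. *Sequential Analysis.* Wiley, 1947.

## Appendix A: Hitting-Time Results

We keep the notation of Section 3. In particular, $q=\mathbb P(|1+\sigma\xi_1|\le\varepsilon/\alpha)$.

**Proposition A.1** (Mean hitting time). *For every $\sigma>0$ and $w_0\in\mathbb R$,*

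$$
\mathbb E[T]\le\frac{|w_0|+2\varepsilon}{\alpha}+\frac{2+\sigma}{q}.
$$

**Proposition A.2** (Extreme noise levels; Gonon et al., 2026, Proposition E.2). *Suppose that, for some $\Delta>0$, all noiseless iterates started at $w_0$ have absolute value at least $\varepsilon+\Delta$. Then, for each integer $N\ge1$, we have $\mathbb P(T>N)\to1$ both as $\sigma\to0$ and as $\sigma\to\infty$.*

### A.1 Proof of Proposition A.1

Write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. Let $\mathbb E_n$ denote expectation given $\xi_1,\dots,\xi_n$, and let $p_n$ be the corresponding conditional probability of $\{T=n+1\}$.

On $\{T>n\}$, Step 1 gives $g(y-x)\le c\,g(y)$ for $y\le-\varepsilon$, and $c\le p_n/q$. Splitting at $-\varepsilon$, we obtain

$$
\mathbb E_n[(Z_n)_-]\le\varepsilon p_n+c\int_{\mathbb R} y_-\,g(y)\,dy\le\left(\varepsilon+\frac{\alpha(1+\sigma/2)}{q}\right)p_n .
$$

Here we used that the integral equals $\alpha\,\mathbb E[(1+\sigma\xi_1)_+]$ and that $\mathbb E[(\xi_1)_+]\le\tfrac12$.

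On the same event, $|w_{n+1}|=Z_n+2(Z_n)_-$ and $\mathbb E_n[Z_n]=|w_n|-\alpha$. With $K:=2\varepsilon+\alpha(2+\sigma)/q$, it follows that

$$
\mathbb E\bigl[(|w_{n+1}|-|w_n|)\mathbf 1_{\{T>n\}}\bigr]\le-\alpha\,\mathbb P(T>n)+K\,\mathbb P(T=n+1).
$$

Sum over $0\le n<N$. The left side telescopes to $\mathbb E|w_{\min(T,N)}|-|w_0|\ge-|w_0|$, so

$$
\alpha\sum_{n<N}\mathbb P(T>n)\le|w_0|+K.
$$

Letting $N\to\infty$ proves the claim. ∎

### A.2 Proof of Proposition A.2

**Small noise.** The noiseless iterates move toward the origin in steps of size $\alpha$ and never equal zero. They therefore visit the two points of $w_0+\alpha\mathbb Z$ that surround the origin. Hence every point of this grid has absolute value at least $\varepsilon+\Delta$.

By (1), $w_n+\alpha\sigma S_n$ lies on the grid, so $|w_n|\ge\varepsilon+\Delta-\alpha\sigma|S_n|$. Consequently

$$
\mathbb P(T\le N)\le\mathbb P\left(\max_{n\le N}|S_n|\ge\frac{\Delta}{\alpha\sigma}\right)\longrightarrow0\qquad\text{as }\sigma\to0.
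$$

**Large noise.** We have $|w_0|>\varepsilon$. Given the past, each later iterate is Gaussian with standard deviation $\alpha\sigma$, so its density is at most $1/(\alpha\sigma\sqrt{2\pi})$. Summing over the first $N$ steps gives

$$
\mathbb P(T\le N)\le\frac{2\varepsilon N}{\alpha\sigma\sqrt{2\pi}}\longrightarrow0\qquad\text{as }\sigma\to\infty.
$$

This proves both limits. ∎
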